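# Bet-V and Bet-Q: Minimax-Optimal Online Learning in Markov Games and the $K^{2/3}$ Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in an unknown episodic zero-sum Markov game against an arbitrary opponent, with regret measured against the value of the game. There are $S$ states per step, $A$ learner actions, $B$ opponent actions, $H$ steps and $K$ episodes. The known guarantees that do not depend on $B$ either grow as $K^{2/3}$, or grow as $\sqrt K$ and pay extra factors of $S$. The latter become the better ones only after about $S^4A$ episodes.

We determine the minimax regret before that point. For $B\ge S$, $H\ge 2\log_2S$ and every $K\le S^4A/H$, it equals
$$\min\{HK,\ (H^5SAK^2)^{1/3}\}$$
up to logarithmic factors, whether or not the opponent's actions are observed. The upper bound improves the previous $K^{2/3}$ guarantee by a factor $H^{1/3}$ and is attained by a model-free algorithm that takes $O(A)$ time per step. When the opponent's actions are observed and $B\le S$, we determine the minimax regret for every $K$. It is the minimum of the two terms above and $\sqrt{H^3SABK}$.

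## 1 Introduction

Many applications of reinforcement learning (RL), such as game playing, driving and trading, involve other agents whose decisions change both the rewards and the dynamics. Markov games [1] are the standard model of these problems. In self-play, the designer controls all players. A deployed agent has no such control. It must learn while its opponents follow unknown and changing strategies, and it often cannot see their actions.

In this setting, competing with the best policy in hindsight can require regret exponential in the horizon [5]. The usual benchmark is therefore the value of the game, which is the return the agent could guarantee if it knew the model [2, 3, 4, 5]. Without an opponent, the minimax regret is $\tilde\Theta(\min\{HK,\sqrt{H^3SAK}\})$ [11, 12, 13].

Every known guarantee against an opponent pays more than this, in one of three ways.

1. If the opponent's actions are observed, Q-OL has regret $\tilde O(\sqrt{H^5SABK})$ [5]. The factor $B$ is exponential in the number of opponents.
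2. V-OL does not observe these actions and has no dependence on $B$, but its regret is $\tilde O((H^6SAK^2)^{1/3})$ [5].
3. Liu, Luo, Ratliff and Zhang [7] recently obtained regret $\tilde O(\mathrm{poly}(H)\,S\sqrt{AK})$ without observing these actions, at the cost of an extra factor $\sqrt S$.

Whether the rate of V-OL can be improved was stated as an open problem in [6], where the best available lower bound was of order $\sqrt K$. The third result settles the exponent as $K\to\infty$. However, ignoring factors of $H$, it improves on V-OL only when $K\gtrsim S^4A$. With a thousand states, this is more than $10^{12}$ episodes. This leaves the following question:

> ***What is the minimax regret against an arbitrary opponent when the state space is large, and is the $K^{2/3}$ rate necessary?***

### 1.1 Contributions

We answer this question with bounds that match in every parameter, up to logarithmic factors.

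- We propose **Bet-V**, which uses no information about the opponent's actions and has regret $\tilde O((H^5SAK^2)^{1/3})$. It keeps one betting account for each action and samples actions with probability inversely proportional to their wealth. This gives a variance-sensitive test for mixed strategies without importance weighting.

- We prove the lower bound
$$\tilde\Omega\Big(\min\Big\{HK,\ (H^5SAK^2)^{1/3},\ \sqrt{H^3SA\min\{B,S\}K}\Big\}\Big).$$
It holds even for an oblivious opponent whose actions are observed. Hence Bet-V is minimax optimal for all $K\le SA\min\{B,S\}^3/H$.

- For observed actions we give a variant, **Bet-Q**, with expected regret $\tilde O(\sqrt{H^3SABK})$ and no lower-order term. This completes the characterization for all $K$ when $B\le S$. The number of episodes needed to reach average regret $\varepsilon$ is then
$$\tilde\Theta\Big(\frac{H^3SA}{\varepsilon^2}\,\min\Big\{B,\frac{H^2}{\varepsilon}\Big\}\Big).$$
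The cost of an opponent thus grows linearly with its number of actions and saturates at $H^2/\varepsilon$.

## 2 Related Work

**Online Learning in Markov Games.** Learning against an arbitrary opponent with observed actions was studied in [2, 3, 4]. Tian, Wang, Yu and Sra [5] gave the first sublinear regret for hidden actions, which was also the first bound independent of $B$. Liu, Luo, Zhang and Ratliff [6] introduced the stronger empirical Nash-value regret and obtained bounds that adapt to the opponent's non-stationarity. Regret of order $\sqrt K$ with hidden actions was obtained by Appel and Kosoy [8] for turn-based games, using a prediction market, and in [7] for simultaneous moves.

**Connections to Single-Agent RL.** Sharp horizon dependence comes from bounding the total variance along a trajectory [11]. Zhang, Chen, Lee and Du [13] removed all lower-order terms by a union bound over "profiles" of doubling batches. Our analysis of Bet-Q adapts their argument. Counting how often a value estimate can fall by a fixed amount goes back to Delayed Q-learning [14], and V-learning with restarts appears in [15, 6].

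**Testing by Betting.** Our tests are nonnegative supermartingales [16]. The confidence bound in Bet-Q is a betting bound of the kind studied by Waudby-Smith and Ramdas [17]. The sampling rule of Bet-V is related to log-barrier mirror descent, whose expected regret is also controlled by the squared losses of the actions played [18].

**Distinction from Self-Play.** When both players are controlled, the sample complexity can scale as $S(A+B)/\varepsilon^2$ [9], and a model-based method attains the leading term $H^3SAB/\varepsilon^2$ [10]. These results do not give regret guarantees against an uncontrolled opponent. Our lower bound shows that against such an opponent the product $AB$ can be necessary.

## 3 Preliminaries and Problem Formulation

### 3.1 Zero-Sum Markov Games

A game has horizon $H$, at most $S$ states at each step, learner actions $[A]$ and opponent actions $[B]$. At step $h$ and state $s$, the players choose $a$ and $b$ simultaneously. A reward $r\in[0,1]$ and a next state $s'$ are then drawn from an unknown distribution $P_h(\cdot\mid s,a,b)$.

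### 3.2 Value Functions and the Bellman Equation

The value of the game is given by $V^\star_{H+1}=0$ and
$$Q_h^\star(s,a,b)=\mathbb E\big[r+V^\star_{h+1}(s')\mid s,a,b\big],\qquad V_h^\star(s)=\max_{\mu\in\Delta([A])}\min_b\sum_a\mu(a)Q_h^\star(s,a,b).$$
We fix a maximizer $\mu_h^\star(\cdot\mid s)$. The algorithms divide rewards by $H$, and $c_h=(H-h+1)/H$ denotes the largest normalized return from step $h$.

### 3.3 Online Learning against an Arbitrary Opponent

As in [5, 6], the opponent chooses the initial state $s_1^k$ of each episode. It knows the game, the algorithm and the whole history, but not the learner's current action. The learner knows $S,A,B,H,K$ and sees states, rewards and its own actions. In the *observed* model it also sees $b$ after each step, and in the *hidden* model it does not. The regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\Big(V_1^\star(s_1^k)-\sum_{h=1}^Hr_h^k\Big).$$
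When both players use Markov policies, its expectation equals that of the Nash-value regret of [5].

Let $\mathcal R_{\rm obs}(K)$ and $\mathcal R_{\rm hid}(K)$ be the minimax expected regret in the two models. The infimum is over algorithms and the supremum is over games and opponents. Clearly $\mathcal R_{\rm obs}(K)\le\mathcal R_{\rm hid}(K)\le HK$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in the problem parameters.

## 4 Value Learning by Betting

> **Algorithm 1: Bet-V**
>
> **Input:** stake $\eta\in(0,1/4]$ and threshold $\Lambda\ge1$. Put $\gamma=\eta/H$.
>
> **Initialize:** levels $v_h(s)=c_h$ and $v_{H+1}=0$, and wealths $W_h(s,a)=1$.
>
> For each episode and each step $h=1,\dots,H$, at the current state $s$:
> 1. Draw $a$ with probability proportional to $1/W_h(s,a)$. Observe $r$ and $s'$.
> 2. Put $x=v_h(s)-r/H-v_{h+1}(s')$ and multiply $W_h(s,a)$ by $1+\eta x$.
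> 3. If $\min_{a'}W_h(s,a')>\Lambda$, set $v_h(s)\leftarrow\max\{v_h(s)-\gamma,0\}$ and reset $W_h(s,\cdot)$ to $1$.

### 4.1 Algorithm Design: Bet-V

**Stage 1: Action Selection (Line 1).** The wealth $W_h(s,a)$ is the capital of a bettor who claims that action $a$ earns less than the level $v_h(s)$. The probability of playing $a$, multiplied by the amount staked on it, is the same for every $a$. So for any mixed strategy $\mu$, the expected change in $\sum_a\mu(a)W_h(s,a)$ is proportional to the expected shortfall of $\mu$, whatever the opponent does.

**Stage 2: Wealth Update (Line 2).** The shortfall $x$ lies in $[-1,1]$, so wealths stay positive. Only the played action is updated. Therefore $\sum_a\log W_h(s,a)$ records the learner's own shortfall, up to a term in the realized values of $x^2$. We will show that these squares add up to $O(1)$ per episode on average, rather than $O(H)$.

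**Stage 3: Level Update (Line 3).** If every bettor is rich, then every mixture of bettors is rich. This is evidence that no mixed strategy secures the current level, so the level is lowered.

### 4.2 Observed Actions: Bet-Q

Let $n=HSAB$ be the number of tuples $z=(h,s,a,b)$. Split the visits to each $z$ into consecutive batches numbered $j=0,1,\dots$, where batch $j$ has size $2^j$.

Before each episode, Bet-Q computes values backward from $V_{H+1}=0$. If $z$ has no completed batch, then $Q(z)=c_h$. Otherwise, let $(r_i,s_i')$ be the outcomes in its last completed batch, and put
$$Q(z)=\max\Big\{u\in[0,c_h]:\ \prod_i\Big(1+\eta\big(u-r_i/H-V_{h+1}(s_i')\big)\Big)\le\Lambda\Big\}.\tag{1}$$
The product is increasing in $u$, and $u=0$ is feasible. Then $V_h(s)$ is the value of the matrix game $Q(h,s,\cdot,\cdot)$, and the learner plays a maximin strategy of that matrix game.

### 4.3 Theoretical Guarantees

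#### 4.3.1 Regret Bound

**Theorem 1 (Regret Bounds).** *The following hold for every game and every opponent.*

*(a) Let $\delta\in(0,1]$ and $\iota=\log(8SAH^2K/\delta^2)$. Run Bet-V with $\Lambda=2SH/\delta$ and $\eta=\min\{1/4,(SAH^2\iota/K)^{1/3}\}$. With probability at least $1-\delta$,*
$$\mathrm{Regret}(K)\le9\,(H^5SAK^2\iota)^{1/3}.$$

*(b) Let $L=\lfloor\log_2K\rfloor+1$, $\Lambda=nLK$ and $\iota'=L\log(2\Lambda)$. Run Bet-Q with $\eta=\min\{1/8,2\sqrt{n\iota'/K}\}$. Then*
$$\mathbb E[\mathrm{Regret}(K)]\le33\sqrt{H^3SABK\iota'}.$$

Taking $\delta=1/K$ in (a) gives the same bound in expectation, with an additive $H$.

#### 4.3.2 Sample Complexity

**Corollary 1.** *Bet-V reaches expected average regret $\varepsilon$ with $K=\tilde O(H^5SA/\varepsilon^3)$ episodes. Bet-Q does so with $K=\tilde O(H^3SAB/\varepsilon^2)$ episodes.*

## 5 Lower Bound for Online Markov Games

**Table 1.** Regret against the value of the game, up to logarithmic factors. Here $\bar S$ is the number of states as counted in [7], which lies between $S$ and $SH$ in our notation. All lower bounds are capped at $HK$.

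| Opponent's actions | Algorithm | Regret | Lower bound |
|---|---|---|---|
| Observed | Q-OL [5] | $\sqrt{H^5SABK}$ | $\sqrt{H^3SAK}$ [12] |
| Hidden | V-OL [5] | $(H^6SAK^2)^{1/3}$ for $K\ge H^3SA$ | $\sqrt{H^3SAK}$ [12] |
| Hidden | Liu et al. [7] | $H^{3/2}\bar S\sqrt{AK}$ | $\sqrt{H^3SAK}$ [12] |
| Hidden | **Bet-V** | $(H^5SAK^2)^{1/3}$ | **matching** for $K\le SA\min\{B,S\}^3/H$ |
| Observed | **Bet-Q** | $\sqrt{H^3SABK}$ | **matching** for $B\le S$ and $K\ge SAB^3/H$ |

**Theorem 2 (Minimax Lower Bound).** *There is an absolute constant $c>0$ such that for all $S\ge18$, $A\ge2$, $B\ge1$, $H\ge2\log_2S$ and $K\ge1$,*
$$\mathcal R_{\rm obs}(K)\ge\frac{c}{\log S}\min\Big\{HK,\ (H^5SAK^2)^{1/3},\ \sqrt{H^3SA\min\{B,S\}K}\Big\}.$$
*This holds with known deterministic rewards and an opponent that follows a fixed, public schedule.*

Combining the two theorems gives the characterization.

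**Corollary 2 (Minimax Regret).** *Assume the conditions of Theorem 2.*

*(a) If $K\le SA\min\{B,S\}^3/H$, then both $\mathcal R_{\rm hid}(K)$ and $\mathcal R_{\rm obs}(K)$ are*
$$\tilde\Theta\big(\min\{HK,\ (H^5SAK^2)^{1/3}\}\big).$$

*(b) If $B\le S$, then for every $K$,*
$$\mathcal R_{\rm obs}(K)=\tilde\Theta\big(\min\{HK,\ (H^5SAK^2)^{1/3},\ \sqrt{H^3SABK}\}\big).$$

*Proof.* The condition in (a) says exactly that the second term in Theorem 2 is at most the third. For (b), run whichever of Bet-V and Bet-Q has the smaller bound. ∎

For $\varepsilon<cH/\log S$, solving $\mathcal R_{\rm obs}(K)\le\varepsilon K$ in (b) gives the sample complexity stated in Section 1.1.

**Proof Sketch.** The full proof of Theorem 2 is in Appendix B.

**Construction of hard instances.** The game is a chain of $G\approx H/\log S$ modules. In each module the learner walks down a tree and pulls one of about $SA$ arms. A pull decides the episode with probability $1/G$ and otherwise leads to the next module. The opponent plays $J$ phases. In each phase, every module has one new good arm, which is better than the others by $\Delta$ when it decides the episode.

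**Making every phase count.** The value of the game must reflect the good arms of all phases, although the opponent could switch phases within an episode. Three features ensure this while keeping each phase hard.

1. Each phase targets a value lower by $\Delta/G$ than the previous one. An arm that will be good later can therefore look ordinary now.
2. Each phase has its own entrance to every module. The decrement $\Delta/G$ then does not accumulate along the chain, so there is room for about $G/\Delta$ phases.
3. The tree cuts off the good arms of earlier phases without revealing those of later phases.

**Expected regret.** A phase can last about $SAG/\Delta^2$ episodes before its good arms are found. Taking $J\approx\min\{B,S,G/\Delta\}$ and $K\approx JSAG/\Delta^2$ gives regret of order $HK\Delta$.

## 6 Comparisons with Prior Works

Compared with [5], Bet-V improves the regret of V-OL by $H^{1/3}$, and Bet-Q improves the expected regret of Q-OL by $H$. Corollary 2 shows that only logarithmic improvements remain possible in the stated ranges.

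For $K<S^4A/H$, the bound of Bet-V is smaller than that of [7], up to logarithmic factors, even if $\bar S=S$. Theorem 2 also shows that the two bounds lie on an optimal trade-off. Suppose an algorithm has expected regret at most $\mathrm{poly}(H,A,\log(SK))\,S^\alpha K^\beta$ in all games, whatever $B$ is. Taking $A=2$, $B=S$, $H=\lceil2\log_2S\rceil$ and $K=S^4$ gives
$$\alpha+4\beta\ge3.$$
The exponents $(1/3,2/3)$ of Bet-V and $(1,1/2)$ of [7] both attain equality. In particular, a bound that is independent of $B$ and has the single-agent factor $\sqrt S$ must grow at least as $K^{5/8}$.

The empirical Nash value of [6] is at least the value of the game, so Theorem 2 also holds for that benchmark. Against an oblivious Markov opponent, Theorem 1(a) holds for it too. To see this, apply the theorem to the game whose opponent actions are the $K$ mixed actions scheduled at each state.

## 7 Conclusion

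We determined the minimax regret against the value of a Markov game in the range where the rate is $K^{2/3}$, and showed that a simple betting algorithm attains it. In this range, seeing the opponent's actions helps by at most a polylogarithmic factor. For observed actions and $B\le S$, our bounds match for every $K$.

Our bounds need not match when $K>SA\min\{B,S\}^3/H$ and either the actions are hidden or $B>S$. For $B\ge S$, Theorem 2 and [7] leave only a factor polynomial in $H$ and logarithmic in the other parameters. Our lower bound also requires $H\ge2\log_2S$.

## Appendix A: Proofs of the Regret Bounds

### A.1 Proof of the Regret Bound of Bet-V

#### A.1.1 The event $\mathcal E_V$

Put $\underline v_h(s)=V_h^\star(s)/H-(H-h+1)\gamma$ for $h\le H+1$. Let $\mathcal E_V$ be the event that, at all times and for all $(h,s,a)$,
$$v_h(s)\ge\underline v_h(s)\qquad\text{and}\qquad W_h(s,a)\le e^\iota.$$

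**Lemma 1.** $\Pr(\mathcal E_V)\ge1-\delta$.

*Proof.* **Levels.** The first inequality holds initially. Suppose it first fails at $(h,s)$. The level just before the failure is then positive and lies in $[\underline v_h(s),\underline v_h(s)+\gamma)$. Positive levels have the form $c_h-i\gamma$ with $i$ an integer. So there is at most one such level $v^\circ$, and it is deterministic.

Define a process $X$ that equals $1$ until $v_h(s)$ becomes $v^\circ$, and then equals $\sum_a\mu_h^\star(a\mid s)W_h(s,a)$. Freeze $X$ just before the next reset of $(h,s)$, or at the first failure anywhere, whichever comes first.

Consider a visit to $(h,s)$ at which $X$ can change. Condition on the history and on the opponent's action $b$, and write $C=\sum_a1/W_h(s,a)$. Action $a$ has probability $1/(C\,W_h(s,a))$, so the expected increment of $X$ is
$$\frac\eta C\sum_a\mu_h^\star(a\mid s)\,\mathbb E[x\mid a,b].$$
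No failure has occurred yet, so $v_{h+1}\ge\underline v_{h+1}$ and
$$\mathbb E[x\mid a,b]\le v^\circ-Q_h^\star(s,a,b)/H+(H-h)\gamma.$$
The average of the right side under $\mu_h^\star(\cdot\mid s)$ is at most $v^\circ-\underline v_h(s)-\gamma<0$. Hence $X$ is a nonnegative supermartingale.

Lowering $v^\circ$ requires all wealths at $(h,s)$ to exceed $\Lambda$, and hence $X>\Lambda$. By Lemma 9, the first failure occurs at $(h,s)$ with probability at most $1/\Lambda$. A union bound gives $SH/\Lambda=\delta/2$.

**Wealths.** Whenever an action is drawn, some wealth at the current state is at most $\Lambda$. Action $a$ therefore has probability at most $\Lambda/W_h(s,a)$. Put $\Lambda'=2AHK\Lambda/\delta=e^\iota/2$. The probability of ever drawing an action whose wealth exceeds $\Lambda'$ is at most $KHA\Lambda/\Lambda'=\delta/2$. If this never happens, all wealths stay at most $(1+\eta)\Lambda'\le e^\iota$. ∎

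#### A.1.2 Proof of Theorem 1(a)

If $(SAH^2\iota/K)^{1/3}>1/4$, the claimed bound exceeds $HK$. We may therefore assume $\eta^3K=SAH^2\iota$. We work on $\mathcal E_V$. Let $x_h^k$ be the shortfall at step $h$ of episode $k$, and let $v_h^k$ be the level of the visited state just before that step.

**Step 1: One level at a time.** A *run* is the set of visits to one pair $(h,s)$ while it holds one level. At level $0$ we have $x\le0$, so no reset occurs. Each pair thus has at most $\lceil1/\gamma\rceil+1\le2/\gamma$ runs, and there are at most $2SH^2/\eta$ runs in total.

Evaluate the wealths at the end of a run, before any reset. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$,
$$\sum_{\rm run}(\eta x-\eta^2x^2)\le\sum_{\rm run}\log(1+\eta x)=\sum_a\log W_h(s,a)\le A\iota.$$
Hence $\sum_{\rm run}x\le\eta\sum_{\rm run}x^2+A\iota/\eta$. The right side is nonnegative, and the level is a constant in $[0,1]$ throughout the run. So the same bound holds for $\sum_{\rm run}vx$.

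Put $\Sigma=\sum_{k,h}(x_h^k)^2$ and $\Gamma=2SAH^2\iota/\eta^2=2\eta K$. Summing over runs gives
$$\sum_{k,h}x_h^k\le\eta\Sigma+\Gamma,\qquad\sum_{k,h}v_h^kx_h^k\le\eta\Sigma+\Gamma.\tag{2}$$

**Step 2: The sum of squares.** The levels at step $h+1$ do not change between steps $h$ and $h+1$ of an episode. Therefore $x_h^k=v_h^k-r_h^k/H-v_{h+1}^k$. Apply Lemma 8 to each episode with $u_h=v_h=v_h^k$, and then use (2):
$$\Sigma\le2K+2\eta\Sigma+2\Gamma.$$
Since $\eta\le1/4$, we get $\Sigma\le4K+4\Gamma$. By (2) again, $\sum_{k,h}x_h^k\le4\eta K+2\Gamma=8\eta K$.

**Step 3: Conclusion.** The shortfalls telescope to $\sum_hx_h^k=v_1^k-\sum_hr_h^k/H$. On $\mathcal E_V$ we have $v_1^k\ge V_1^\star(s_1^k)/H-\eta$. Thus
$$\mathrm{Regret}(K)\le9H\eta K=9(H^5SAK^2\iota)^{1/3}.\qquad∎$$

### A.2 Proof of the Regret Bound of Bet-Q

#### A.2.1 Profiles and the event $\mathcal E_Q$

For each tuple $z$, draw in advance an independent table of outcomes for batches $0,\dots,L-1$. Let the $i$-th visit to $z$ reveal the $i$-th entry. This does not change the law of the interaction.

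Following [13], a *profile* $p$ assigns to each $z$ a number $p(z)\in\{0,\dots,L-1\}$ of completed batches. Let $Q^p$ and $V^p$ be the values that (1) gives when each $z$ uses batch $p(z)-1$, with $Q^p(z)=c_h$ if $p(z)=0$. For a fixed $p$, the function $V_{h+1}^p$ depends only on the tables of steps after $h$. The profiles $p^1\le p^2\le\dots\le p^K$ used by the algorithm form a chain in the coordinatewise order.

Let $\mathcal E_Q$ be the event that $V_h^p\ge V_h^\star/H$ for all $p$ and $h$.

**Lemma 2.** $\Pr(\mathcal E_Q)\ge1-1/K$.

*Proof.* Fix a tuple $z$ and a batch. Evaluate the product in (1) at $u=Q_h^\star(s,a,b)/H$ and $V_{h+1}=V_{h+1}^\star/H$. It is a product of independent positive variables of mean one, so it exceeds $\Lambda$ with probability at most $1/\Lambda$. With probability at least $1-nL/\Lambda=1-1/K$, none of these products exceeds $\Lambda$.

The product is nonincreasing in each entry of $V_{h+1}$. On this event, $V_{h+1}^p\ge V_{h+1}^\star/H$ therefore implies $Q^p(z)\ge Q_h^\star(s,a,b)/H$. The value of a matrix game is monotone in its entries, so backward induction completes the proof. ∎

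For a tuple $z$ at step $h$, let $y=r/H+V_{h+1}^p(s')$, where $(r,s')$ is a fresh outcome of $z$. Taking expectations over this outcome only, define
$$f_{z,p}(u)=\mathbb E\big[(u-y)-2\eta(u-y)^2\big],\qquad e(z,p)=\max\{f_{z,p}(Q^p(z)),0\}\le1.$$

#### A.2.2 Proof of Theorem 1(b)

If $2\sqrt{n\iota'/K}>1/8$, the claimed bound exceeds $HK$. So assume $\eta=2\sqrt{n\iota'/K}$. Let $z_h^k$ be the tuple visited at step $h$ of episode $k$, and put
$$u_h^k=Q^{p^k}(z_h^k),\qquad v_h^k=V_h^{p^k}(s_h^k),\qquad x_h^k=u_h^k-r_h^k/H-v_{h+1}^k.$$
Write $\Sigma=\mathbb E\sum_{k,h}(x_h^k)^2$ and $\Gamma=15n\iota'/\eta$.

**Step 1: Expected shortfalls.** The functions $Q^{p^k}$ and $V^{p^k}$ are determined by earlier episodes. Given the history and $z_h^k$, the mean of $x_h^k-2\eta(x_h^k)^2$ is therefore at most $e(z_h^k,p^k)$. Since $u_h^k\in[0,1]$, Lemma 4 below gives
$$\mathbb E\sum_{k,h}x_h^k\le2\eta\Sigma+\Gamma,\qquad\mathbb E\sum_{k,h}u_h^kx_h^k\le2\eta\Sigma+\Gamma.\tag{3}$$

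**Step 2: The sum of squares.** The learner plays a maximin strategy. Given the history, $s_h^k$ and $b_h^k$, the mean of $u_h^k$ is thus at least $v_h^k\ge0$. By Jensen's inequality, $\mathbb E(u_h^k)^2\ge\mathbb E(v_h^k)^2$. Lemma 8 and (3) now give $\Sigma\le2K+4\eta\Sigma+2\Gamma$. Since $\eta\le1/8$, we get $\Sigma\le4K+4\Gamma$ and
$$\mathbb E\sum_{k,h}x_h^k\le8\eta K+2\Gamma=31\sqrt{nK\iota'}.$$

**Step 3: Conclusion.** As $\mathbb Eu_h^k\ge\mathbb Ev_h^k$, telescoping gives $\mathbb E\sum_hx_h^k\ge\mathbb E[v_1^k-\sum_hr_h^k/H]$. By Lemma 2, $\mathbb E\sum_k(V_1^\star(s_1^k)/H-v_1^k)\le1$. Therefore
$$\mathbb E[\mathrm{Regret}(K)]\le H\big(1+31\sqrt{nK\iota'}\big)\le33\sqrt{H^3SABK\iota'}.\qquad∎$$

### A.3 Key Lemmas for Bet-Q**Lemma 3 (One batch).** *Fix a tuple $z$ at step $h$ and a profile $p$ with $p(z)\ge1$. Put $m=2^{p(z)-1}$ and*
$$Z(z,p)=\max\{m\eta\,e(z,p)-\log\Lambda,\ 0\}.$$
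*Conditionally on the tables of steps after $h$, we have $\mathbb E\exp(Z(z,p)/2)\le2$.*

*Proof.* Under the conditioning, $f=f_{z,p}$ is a fixed continuous function with $f(0)\le0$. For $t>0$, let $u_t$ be the smallest $u\in[0,1]$ with $m\eta f(u)=t+\log\Lambda$. If there is no such $u$, then $Z(z,p)>t$ is impossible.

Otherwise, $Z(z,p)>t$ implies $Q^p(z)\ge u_t$. The product $\Pi$ in (1), evaluated at $u_t$, is then at most $\Lambda$. Using $1/(1+w)\le1-w+2w^2$ for $w\ge-1/2$,
$$\mathbb E[1/\Pi]\le(1-\eta f(u_t))^m\le e^{-t}/\Lambda.$$
Markov's inequality gives $\Pr(Z(z,p)>t)\le e^{-t}$. Integrating this tail proves the claim. ∎

**Lemma 4 (All batches).** $\ \mathbb E\sum_{k,h}e(z_h^k,p^k)\le15n\iota'/\eta$.

*Proof.* A *selection* $\sigma$ assigns to some of the pairs $(z,j)$, with $1\le j\le L-1$, a profile $p_{z,j}$ satisfying $p_{z,j}(z)=j$. We require the assigned profiles to form a chain.

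Every chain lies in a maximal chain, which raises one coordinate by one at each move. There are at most $n^{nL}$ maximal chains, each with at most $nL$ elements. Hence there are at most $n^{nL}(nL+1)^{nL}\le(2nL)^{2nL}$ selections.

For a fixed $\sigma$, put $Z_\sigma=\sum Z(z,p_{z,j})$, where the sum is over the assigned pairs. The terms at step $h$ use distinct batches, so they are independent given the tables of later steps. Those later tables also determine all terms at later steps. Integrating out steps $1,2,\dots,H$ in turn and using Lemma 3 gives $\mathbb E\exp(Z_\sigma/2)\le2^{nL}$. By Jensen's inequality,
$$\mathbb E\max_\sigma Z_\sigma\le2\log\big((2nL)^{2nL}2^{nL}\big)\le6nL\log(2nL).$$

In the actual interaction, $z$ is visited in at most $2^j$ episodes with $p^k(z)=j$. For $j\ge1$, choose among these episodes, if there are any, a profile that maximizes $e(z,p^k)$. These choices form a selection. The visits with $j=0$ contribute at most $n$, so
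$$\sum_{k,h}e(z_h^k,p^k)\le n+\frac2\eta\Big(\max_\sigma Z_\sigma+nL\log\Lambda\Big).$$
The expectation of the right side is at most $n+14n\iota'/\eta\le15n\iota'/\eta$. ∎

## Appendix B: Proof of the Lower Bound

### B.1 Construction of a Collection of Hard Games

Let $M=2^D$ be the largest power of two with $2M+2\le S$. Then $M\ge\max\{8,S/5\}$ and $D+1\le\log_2S$. Put
$$G=\Big\lfloor\frac H{2(D+1)}\Big\rfloor\ge\max\Big\{1,\frac H{4\log_2S}\Big\},\qquad H_0=H-G(D+1)\ge\frac H2.$$
Fix an integer $1\le J\le\min\{B,M/2,K\}$, and define
$$T=\Big\lfloor\frac KJ\Big\rfloor,\qquad\Delta=\min\Big\{\frac14,\ \frac G{4J},\ \frac1{20}\sqrt{\frac{MAG}T}\Big\},\qquad\ell_j=\frac34-\frac{(j-1)\Delta}G.\tag{4}$$
Thus $\ell_j\in[1/2,3/4]$ for $j\le J+1$. Opponent actions larger than $J$ act as copies of action $J$, so we take $b\in[J]$.

**Rewards.** The first $G(D+1)$ steps give no reward. They form $G$ consecutive modules of $D+1$ steps each. Two absorbing states, *win* and *lose*, are present at every step. In the last $H_0$ steps there are also absorbing states $t_1,\dots,t_J$. In each of these last steps, *win* pays $1$, *lose* pays $0$ and $t_j$ pays $\ell_j$.

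**Hidden parameters.** Each module $g\in[G]$ has a complete binary tree with $M$ leaves. Independently for each module, draw a uniformly random ordering $w_{g,1},\dots,w_{g,M}$ of the leaves and independent uniform actions $a_{g,1},\dots,a_{g,M}\in[A]$.

**States of a module.** At step $d+1$ of a module, for $0\le d\le D$, the states are the pairs $(u,m)$. Here $u$ is a tree node of depth $d$ and $0\le m\le2^{D-d}$. There are $M+2^d\le2M$ such pairs, so every step has at most $S$ states.

We call $(\mathrm{root},j-1)$ *entrance $j$* of the module. We regard $t_j$ as entrance $j$ of module $G+1$.

**Moves in the tree.** At $(u,m)$ with $u$ internal, action $1$ selects the left child $u'$, and any other action selects the right child. List the leaves below $u$ in the hidden order. Let $m'$ be the number of the first $m$ leaves in this list that lie below $u'$. The next state is $(u',m')$, whatever the opponent plays. This is the rank recursion of a wavelet tree [19].

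By induction on depth, a walk from entrance $j$ of module $g$ reaches node $u$ in the state
$$\big(u,\ \#\{i<j:\ w_{g,i}\text{ lies below }u\}\big),\tag{5}$$
where a leaf counts as lying below itself. In particular, it reaches leaf $w_{g,i}$ in state $(w_{g,i},1)$ if $i<j$, and in state $(w_{g,i},0)$ if $i\ge j$.

**Pulls.** A *pull* is an action $a$ taken at a leaf state $(w_{g,i},m)$. Given the opponent's action $b$, define the index of the pull by
$$j=\begin{cases}\min\{b,i\}&\text{if }m=0,\\ b&\text{if }m=1.\end{cases}$$
The pull is *good* if $m=0$, $j=i$ and $a=a_{g,i}$. Otherwise it is *ordinary*. Its outcome is as follows.

- With probability $1-1/G$, the next state is entrance $j$ of module $g+1$.
- With probability $1/G$, the pull *decides* the episode. The next state is then *win* with probability $\ell_j$ for a good pull and $\ell_j-\Delta$ for an ordinary pull. Otherwise it is *lose*.

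**The opponent.** Phase $j\in[J]$ consists of episodes $(j-1)T+1,\dots,jT$. In this phase the opponent starts at entrance $j$ of module $1$ and always plays $b=j$. In the remaining $K-JT$ episodes it behaves as in phase $J$. Its actions reveal nothing about the hidden parameters.

### B.2 The Value of the Game

**Lemma 5.** *For all hidden parameters, all $g\le G+1$ and all $j\le J$, the value of the game at entrance $j$ of module $g$ is at least $H_0\ell_j$.*

*Proof.* We use backward induction on $g$. The claim is immediate for $g=G+1$. From entrance $j$ of module $g\le G$, let the learner walk to $w_{g,j}$ and play $a_{g,j}$. By (5), it pulls at the state $(w_{g,j},0)$.

If $b\ge j$, the pull is good and has index $j$. It secures at least
$$H_0\big[(1-1/G)\ell_j+\ell_j/G\big]=H_0\ell_j.$$
If $b<j$, the pull is ordinary and has index $b$. It secures at least
$$H_0\big[(1-1/G)\ell_b+(\ell_b-\Delta)/G\big]=H_0\ell_{b+1}\ge H_0\ell_j.\qquad∎$$

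### B.3 Expected Regret in One Phase

By (5), every pull in phase $j$ has index $j$, so every module that is reached is entered through entrance $j$. The only good pull in module $g$ is then the leaf–action pair $(w_{g,j},a_{g,j})$. Let $N_{g,j}$ be the number of times this pull is made in phase $j$. Expectations below include the draw of the hidden parameters.

**Lemma 6.** *For every algorithm and all $g,j$, we have $\mathbb EN_{g,j}\le T/4$.*

*Proof.* We use the change-of-measure argument of [20]. Condition on the parameters of all other modules and on $(w_{g,i},a_{g,i})_{i<j}$. Then $\xi=(w_{g,j},a_{g,j})$ is uniform on a set $\Xi$ with
$$|\Xi|=(M-j+1)A\ge MA/2\ge8.$$

Consider the observations up to the end of phase $j$. By (5), the conditioning determines every tree transition that can occur in this period. It also determines the law of every pull, except for which pull of module $g$ is good in phase $j$. The law of the observations therefore depends on the remaining parameters only through $\xi$. Call it $\mathbb P_\xi$.

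Let $\mathbb P_0$ be the law obtained by making all pulls of module $g$ ordinary in phase $j$. Let $N_\xi\in[0,T]$ count the pulls of $\xi$ in module $g$ during this phase. Each episode contains at most one pull in module $g$, so $\sum_\xi N_\xi\le T$.

The laws $\mathbb P_0$ and $\mathbb P_\xi$ differ only in the outcomes of those pulls of $\xi$ that decide the episode. By the chain rule for relative entropy and Lemma 10,
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\xi)=\frac{\mathbb E_0N_\xi}G\,\mathrm{kl}(\ell_j-\Delta,\ell_j)\le\frac{16\Delta^2}{3G}\,\mathbb E_0N_\xi.$$
Lemma 10 then gives
$$\mathbb E_\xi N_\xi\le\mathbb E_0N_\xi+T\sqrt{\frac{8\Delta^2}{3G}\,\mathbb E_0N_\xi}.$$
Average over $\xi$, and use Jensen's inequality and (4):
$$\frac1{|\Xi|}\sum_\xi\mathbb E_\xi N_\xi\le\frac T{|\Xi|}+T\sqrt{\frac{8\Delta^2T}{3G|\Xi|}}\le\frac T8+\frac T{\sqrt{75}}\le\frac T4.\qquad∎$$

**Lemma 7.** *For every algorithm, $\mathbb E[\mathrm{Regret}(K)]\ge HK\Delta/16$.*

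*Proof.* Consider an episode of phase $j$. If no pull decides it, the return is $H_0\ell_j$. If a good pull decides it, the mean return is also $H_0\ell_j$. If an ordinary pull decides it, the mean return is $H_0(\ell_j-\Delta)$.

By Lemma 5, the expected regret of the episode is thus at least $H_0\Delta$ times the probability that an ordinary pull decides it. The same argument shows that the last $K-JT$ episodes have nonnegative expected regret.

Whatever the learner does, some pull decides the episode with probability $1-(1-1/G)^G\ge1/2$. By Lemma 6, the expected number of episodes in phase $j$ that are decided by a good pull is
$$\frac1G\sum_{g=1}^G\mathbb EN_{g,j}\le\frac T4.$$
Each phase therefore has expected regret at least $H_0\Delta T/4$. Summing over phases and using $JT\ge K/2$ and $H_0\ge H/2$ proves the claim. ∎

### B.4 Proof of Theorem 2

Lemma 7 bounds an average over games, so for each algorithm some fixed game attains the bound. It remains to choose $J$. Put
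$$J_*=\Big(\frac{KH}{SA}\Big)^{1/3},\qquad J=\max\big\{1,\ \lfloor\min\{B,M/2,K,J_*\}\rfloor\big\}.$$
We bound the last two terms in the definition of $\Delta$.

If $J=1$, then $G/(4J)\ge1/4$. Otherwise $J\le J_*$, and
$$\frac G{4J}\ge\frac H{16J_*\log_2S}=\frac1{16\log_2S}\Big(\frac{H^2SA}K\Big)^{1/3}.$$

Next, $T\le K/J$ and $J\ge\frac1{20}\min\{B,S,K,J_*\}$. We also have $HSAJ_*/K=(H^2SA/K)^{2/3}$. Therefore
$$\sqrt{\frac{MAG}T}\ge\sqrt{\frac{HSAJ}{20K\log_2S}}\ge\frac1{20\sqrt{\log_2S}}\min\Big\{1,\ \Big(\frac{H^2SA}K\Big)^{1/3},\ \sqrt{\frac{HSA\min\{B,S\}}K}\Big\}.$$

By (4), $\Delta$ is at least $c'/\log S$ times this last minimum, for an absolute constant $c'>0$. Multiplying by $HK/16$ gives Theorem 2. ∎

## Appendix C: Technical Lemmas

**Lemma 8 (Sum of squares along a trajectory).** *Let $u_h,v_h,r_h\in[0,1]$ for $h\le H$, and let $v_{H+1}=0$. Suppose $y_h=r_h/H+v_{h+1}\le1$, and put $x_h=u_h-y_h$. Then*
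$$\sum_hx_h^2\le2+\sum_h(v_h^2-u_h^2)+2\sum_hu_hx_h.$$

*Proof.* We have $x_h^2=y_h^2-u_h^2+2u_hx_h$ and
$$y_h^2-v_{h+1}^2=(r_h/H)(y_h+v_{h+1})\le2/H.$$
Sum over $h$ and use $\sum_hv_{h+1}^2\le\sum_hv_h^2$. ∎

**Lemma 9 (Ville's inequality [16]).** *If $(X_t)$ is a nonnegative supermartingale with $X_0=1$, then $\Pr(\sup_tX_t\ge\Lambda)\le1/\Lambda$ for every $\Lambda>0$.*

**Lemma 10 (Standard relative entropy bounds; see [21]).** *If a random variable $N$ takes values in $[0,T]$, then Pinsker's inequality gives*
$$|\mathbb E_PN-\mathbb E_QN|\le T\sqrt{\mathrm{KL}(P\|Q)/2}.$$
*For $p\in[0,1]$ and $q\in(0,1)$, the Bernoulli relative entropy satisfies $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.*
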